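\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{Optimal Sampling for Confirming Conley--Morse Graphs\\ with High Confidence from Noisy Data}
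\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of an unknown map are needed to confirm a prescribed Conley--Morse graph with confidence $1-\delta$ as $\delta\to0$, and where they should be made. The map is assumed to be a sample path of a Gaussian process on $\R^d$ with a known kernel of Mat\'ern type and smoothness $\nu>1$. It is evaluated at chosen points, with Gaussian noise of known positive variance. Nothing is assumed about the dynamics within the Morse sets. The least number of samples is asymptotic to $C(\log(1/\delta))^{1+d/(2\nu)}$, where $C$ is an explicit multiple of a modulus of the family of pseudo-orbits that contradict the graph. No adaptive procedure does better, and a strategy based on shortest paths attains this number without knowing the map. For hyperbolic Morse sets of box dimension less than $d$ we compute the exponent with which $C$ grows under spatial refinement. An example shows that confirming the dynamics through a fixed enclosure of the graph of the map can cost an arbitrarily large multiple of the optimum.
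\end{abstract}

\section{Introduction}

We give an asymptotically optimal rule for collecting data when the goal is to confirm the global dynamics of an unknown map $f$ on a compact polyhedron $X\subset\R^d$, and we compute the exact rate at which confidence then grows.

The problem comes from Batko, Gameiro, Hung, Kalies, Mischaikow and Vieira \cite{BGHKMV}. They fit a Gaussian process (GP) to the data, enclose its likely graphs in a set $G$, and compute a Morse graph and Conley indices from $G$. The probability that the graph of the process lies in $G$ is a lower bound for the confidence in this dynamics. They prove that enough uniform samples give a thin enclosure with high confidence. They close by asking for estimates that relate the dynamics, the amount of data and the uncertainty, and for an optimal way to sample when identifying lattices of attracting blocks. A justified method of optimal sampling for Conley--Morse graphs is again left for future work in \cite{Bailon}.

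We answer both questions, in every dimension and in the limit of high confidence, under the following assumption.

\begin{description}
\item[A.] The map $f$ is a sample path of a known GP of Mat\'ern type with smoothness $\nu>1$ (see Section~\ref{sec:GP}). We may choose points $s_j$ in a cube $D$ with $X\subset\Int D$ and observe $f(s_j)+\tau\xi_j$. Here $\tau>0$ is known and the $\xi_j$ are independent standard Gaussian vectors.
\end{description}

The statement to be confirmed is a \emph{description} $\sM$: a Morse graph, with a neighborhood and a Conley index for each node. Certain finite sequences of points cannot be orbit segments if $\sM$ is true. An example is a sequence that runs against the order of the graph. We call these sequences forbidden chains (see Section~\ref{sec:conley}). Put $\alpha=2\nu/(2\nu+d)$. For a weight $w\geq0$ define
\begin{equation}\label{eq:action}
A(w):=\inf_{(x_0,\dots,x_k)\text{ forbidden}}\ \sum_{i<k}w(x_i)\,|x_{i+1}-f(x_i)|^2,
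\qquad V:=\sup_\rho A(\rho^\alpha),
\end{equation}
where $\rho$ ranges over continuous probability densities on $X$. The sampling strategy repeats three steps.

\begin{description}
\item[Step 1.] Compute the predictive mean $\mu$ from the current data.
\item[Step 2.] On a grid, charge each transition between cells for its squared distance from the graph of $\mu$, multiplied by the power $\alpha$ of the local sampling density.
\item[Step 3.] Find the density that makes the cheapest forbidden walk as expensive as possible, and draw the next point from it (see Section~\ref{sec:construction}).
\end{description}

Let $\delta_n$ be the posterior probability, after $n$ samples, that $\sM$ is false. Suppose that $\sM$ is true for $f$. Three questions arise.

First, how small is $\delta_n$ for independent samples with a continuous positive density $\rho$? Theorem~\ref{thm:main} shows that $\log(1/\delta_n)\sim\frac\kappa2A(\rho^\alpha)n^\alpha$, with an explicit constant $\kappa$.

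Second, how small can adaptive sampling make it? The same theorem shows that the best possible rate is $\frac\kappa2Vn^\alpha$ and that {\bf Steps 1--3} attain it. Hence confidence $1-\delta$ costs asymptotically
\begin{equation}\label{eq:Nstar}
N^*(\delta):=\Bigl(\frac{2\log(1/\delta)}{\kappa V}\Bigr)^{1+d/(2\nu)}
\end{equation}
samples, and no method of inference needs fewer (Corollary~\ref{cor:main}).

Third, how does this cost depend on the dynamics? For hyperbolic Morse sets, Theorem~\ref{thm:dim} expresses its growth under refinement through their box dimension. Proposition~\ref{prop:tube} shows that the summation along chains in \eqref{eq:action} is essential. A fixed enclosure $G$, which controls one step at a time, can lose an arbitrarily large factor however the data are collected.

Two further papers are close to our setting. Mischaikow and Thieme \cite{MT} compute the exact probability of a Morse tiling of an interval for a conditioned Wiener process, and do not consider sampling. Vieira et al.\ \cite{Vieira} use Mat\'ern kernels with $\nu>1$ and a sampling heuristic guided by the Morse graph, and note that its rate of convergence is unknown. GP-based sampling for a single region of attraction appears in \cite{Berkenkamp}.

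Several ideas are borrowed from other subjects. Sampling against the most dangerous alternative goes back to Chernoff \cite{Chernoff}; for finitely many unknown means it is developed in \cite{GK} and, for posterior probabilities, in \cite{Russo}. The sum in \eqref{eq:action} has the form of the discrete Freidlin--Wentzell action \cite{Kifer}, although here a single deterministic map is iterated and no fresh noise enters the orbit. The number $V^{-1/\alpha}$ is a modulus in the spirit of Fuglede \cite{Fuglede}, and Proposition~\ref{prop:dual} is modeled on the duality between moduli and random curves \cite{ADS}. The local bandwidth in Section~\ref{sec:bounds} is that of Silverman's equivalent kernel \cite{Silverman}.

\section{The Gaussian Process and Its Posterior Energy}\label{sec:GP}

Put $m=\nu+d/2$, so that $\alpha=\nu/m$ and $1-\alpha=d/(2m)$. Assumption {\bf A} means that $f$ is a fixed $C^2$ map plus a centered stationary GP on $\R^d$. The $d$ components of this process are independent, with covariance $(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot(x-x')}d\omega$. The spectral density $S$ is even, positive and continuous, and
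\[
|\omega|^{2m}S(\omega)\to c_0\in(0,\infty)\quad\text{as }|\omega|\to\infty .
\]
The Mat\'ern kernels satisfy these conditions. The reproducing kernel space $H$ has the norm $\|u\|_H^2=(2\pi)^{-d}\int|\hat u|^2/S$, which is equivalent to the Sobolev norm of order $m$. We use the same notation for vector valued $u$. Fix $0<\sigma<\min\{1,\nu-1\}$ and write $\|\cdot\|_{1,\sigma}$ for the norm of $C^{1,\sigma}(D)$. Then $\|f\|_{1,\sigma}<\infty$ almost surely, and $\|u\|_{1,\sigma}+\sup_{\R^d}|u|\leq C\|u\|_H$.

A \emph{strategy} chooses each $s_j$ from the earlier observations and independent randomization. Let $\cT_n$ be everything known after $n$ observations, and let $\PP_n$ be the conditional law of $f$ given $\cT_n$. We write $g$ for a map with law $\PP_n$. Adaptive choice does not alter the likelihood. So $\PP_n$ is Gaussian, with a mean $\mu_n$ and with squared Cameron--Martin norm
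\[
E_n(u):=\|u\|_H^2+\tau^{-2}\sum_{j\leq n}|u(s_j)|^2 .
\]
We call $E_n(u)$ the \emph{energy} of $u$. The posterior variance of a continuous linear functional is its largest square on $\{E_n\leq1\}$. Let $\Phi$ be the standard normal distribution function. For a Borel set $B$, the shift inequality \cite{KL} and Borell's inequality \cite{Borell} state that
\begin{align}
\PP_n(B+u)&\geq\Phi\bigl(\Phi^{-1}(\PP_n(B))-E_n(u)^{1/2}\bigr),\label{eq:shift}\\
\PP_n\bigl(B+\{E_n\leq R^2\}\bigr)&\geq\Phi\bigl(\Phi^{-1}(\PP_n(B))+R\bigr).\label{eq:borell}
\end{align}

Throughout, $h:=n^{-1/(2m)}$, so that $h^{-2\nu}=nh^d=n^\alpha$. The constant $\kappa$ is defined by
\[
\frac1\kappa:=\frac1{(2\pi)^d}\int\frac{d\omega}{|\omega|^{2m}/c_0+\tau^{-2}}
=\frac{|\mathbb S^{d-1}|}{(2\pi)^d}\,\frac{\pi\,\tau^{2\alpha}c_0^{1-\alpha}}{(2\nu+d)\sin\pi\alpha}.
\]
It has two variational forms. The first is
\begin{equation}\label{eq:phi}
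\kappa=\inf_\varphi\,(a+b),\qquad a:=\frac1{(2\pi)^dc_0}\int|\omega|^{2m}|\hat\varphi|^2,\quad b:=\tau^{-2}\int\varphi^2,
\end{equation}
over even $\varphi\in C_c^\infty(\R^d)$ with $\varphi(0)=1$. This follows from the Cauchy--Schwarz inequality and the density of $C_c^\infty$ in the Sobolev space. The second is
\begin{equation}\label{eq:psi}
\frac1\kappa=\inf_\psi\,(I_1+I_2),\qquad I_1:=\frac{c_0}{(2\pi)^d}\int|\omega|^{-2m}(1-\hat\psi)^2,\quad I_2:=\tau^2\int\psi^2,
\end{equation}
over $\psi$ such that $\hat\psi\in C_c^\infty$ is real, even, and equal to $1$ near $0$. To see it, minimize over $\hat\psi(\omega)$ pointwise and then modify the minimizer near $0$ and $\infty$.

\section{Conley--Morse Graphs and Forbidden Chains}\label{sec:conley}

A \emph{polyhedron} is a finite union of compact convex polytopes of dimension $d$. A \emph{description} $\sM$ consists of a finite poset $\sP$, disjoint nonempty polyhedra $U_p\subset\Int X$ for $p\in\sP$, and a proposed Conley index for each $p$. The set $W:=X\setminus\bigcup_p\Int U_p$ is again a polyhedron. A sequence $(x_0,\dots,x_k)$ of length $k\geq1$ is a \emph{forbidden chain} if it is one of the following.
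\begin{itemize}
\item An \emph{exit}: $k=1$, $x_0\in X$ and $x_1\in\partial X$.
\item A \emph{passage}: $x_0\in U_p$, $x_k\in U_q$ and $x_1,\dots,x_{k-1}\in W$, where either $q\not\leq p$, or $q=p$ and $k\geq2$.
\item A \emph{cycle}: $x_0=x_k$ and all $x_i$ lie in $W$.
\end{itemize}
A continuous map $g$ \emph{respects} $\sM$ if $g(X)\subset\Int X$, no orbit segment of $g$ is a passage, and no forward orbit of $g$ stays in $W$.

Suppose that $g$ respects $\sM$. A point of $\Inv(U_p,g)\cap\partial U_p$ would be the middle of a passage of length two, so each $U_p$ is an isolating neighborhood. An orbit spends a bounded time in $W$ between visits to the sets $\Int U_p$, descends in $\sP$, and never returns to a set that it has left. Hence the sets $\Inv(U_p,g)$ form a Morse decomposition with admissible order $\sP$. The down-sets of $\sP$ then give a lattice of attractors \cite{KMV}. We say that $\sM$ is \emph{valid} for $g$ if, in addition, the Conley indices \cite{MM} of the sets $\Inv(U_p,g)$ are the proposed ones. The attracting blocks are not prescribed and may depend on $g$.

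Descriptions arise from computations such as those in \cite{BGHKMV}. Suppose that $f(X)\subset\Int X$ and that the recurrent components of an outer approximation of $f$ have disjoint realizations in $\Int X$. With the order of the Morse graph and their indices, these realizations form a description valid for $f$. Indeed, every choice of cells along an orbit is a walk in the outer approximation.

For the rest of this section $f$ is any continuous map that respects $\sM$. The \emph{errors} of a sequence are $e_i:=x_{i+1}-f(x_i)$. A chain is \emph{$\theta$-separated} if $x_0,\dots,x_{k-1}$ are at mutual distances at least $\theta$. The functional $A$ in \eqref{eq:action} is increasing, concave and homogeneous. Hence
\[
V=\sup_{w\in\cW}A(w),\qquad \cW:=\{w\in C(X)\mid w\geq0,\ \|w\|_{L^{1/\alpha}}\leq1\},
\]
and $V^{-1/\alpha}$ is the infimum of $\int_Xw^{1/\alpha}$ over continuous $w\geq0$ with $A(w)\geq1$. An exit from a minimum point of $w$ shows that $V\leq(\diam X)^2|X|^{-\alpha}$. Lemma~\ref{lem:compact} below shows that $V>0$.

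\begin{ex}
Let $X=[-2,2]$ and $f=0$, with a single node $U=[-r,r]$. The passages $(x,r,0)$ and the cycles $(x,x)$ show that $A(w)\geq1$ forces $w(x)\geq\max\{r,|x|\}^{-2}$. This weight also suffices, since every forbidden chain has a step with $|x_{i+1}|\geq\max\{r,|x_i|\}$. So the optimal density is proportional to $\max\{r,|x|\}^{-2/\alpha}$.
\end{ex}

\begin{lem}\label{lem:compact}
There are $\eta_0>0$ and $T\geq1$ such that every forbidden chain of length $k$ has at least $\max\{1,\lfloor(k-2)/T\rfloor\}$ errors of norm at least $\eta_0$. The maps that respect $\sM$ form an open subset of $C(X,\R^d)$, on which the indices of the $U_p$ are locally constant.
\end{lem}

\begin{proof}
For some $T$ and $\eta>0$, every sequence of $T+1$ points of $W$ has an error of norm at least $\eta$. Otherwise a diagonal limit would be a forward orbit in $W$. This gives $\lfloor(k-2)/T\rfloor$ large errors. It also gives one large error in each cycle, since a cycle can be traversed repeatedly. Exits and passages of length at most $T+2$ form a compact set on which $\max_i|e_i|$ does not vanish. This proves the first claim, with some $\eta_0\leq\eta$.

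Let $\sup_X|g-f|<\eta_0$. No map on the segment from $f$ to $g$ has a forbidden orbit segment or a forward orbit in $W$. In particular the images of $X$ never meet $\partial X$, so they stay in $\Int X$. All these maps respect $\sM$, and their indices agree by the continuation property \cite{MM}.
\end{proof}

The next lemma lets us disregard orbits that come back close to an earlier point. Such orbits could use the same fluctuation of the GP several times.

\begin{lem}\label{lem:separate}
Suppose that $g(X)\subset X$ and that $g$ does not respect $\sM$. For every $\theta>0$ there are a forbidden chain $(x_0,\dots,x_k)$ and points $y_0,\dots,y_{k-1}\in X$, at mutual distances at least $\theta$, such that $|x_i-y_i|<\theta$ and $x_{i+1}=g(y_i)$.
\end{lem}

\begin{proof}
There is an orbit segment $z_0,\dots,z_l$ of $g$ that is an exit or a passage, or there is a forward orbit in $W$, in which case we put $l=\infty$. If the points $z_i$ with $i<l$ are at mutual distances at least $\theta$, then $l<\infty$ and we use the segment itself. Otherwise let $j<l$ be the least index such that $|z_j-z_i|<\theta$ for some $i<j$. The points $z_{i+1},\dots,z_j$ lie in $W$. Take the cycle $(z_j,z_{i+1},\dots,z_j)$ and the points $z_i,\dots,z_{j-1}$.
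\end{proof}

For $w\geq0$ on $D$, let $w_\theta(x)$ be the essential infimum of $w$ on the ball $B(x,\theta)$. Put
\[
A^{\theta,\eta}(w):=\inf_{\text{forbidden chains}}\ \sum_{i<k}w_\theta(x_i)\,(|e_i|-\eta)_+^2 .
\]

\begin{lem}\label{lem:robust}
If $w$ is continuous and positive on $D$, then $A^{\theta,\eta}(w)\to A(w)$ as $\theta,\eta\to0$.
\end{lem}

\begin{proof}
Clearly $A^{\theta,\eta}(w)\leq A(w)$. For $\eta\leq\eta_0/2$, Lemma~\ref{lem:compact} bounds the length of every chain whose sum is at most $A(w)$. On chains of bounded length the sums converge uniformly.
\end{proof}

For a probability measure $\Pi$ on forbidden chains, define the measure $\lambda_\Pi$ on $X$ by
\[
\int w\,d\lambda_\Pi=\EE_\Pi\sum_{i<k}w(x_i)|e_i|^2 .
\]
Let $\beta=1/(1-\alpha)$ be the exponent dual to $1/\alpha$. We write $\|\lambda_\Pi\|_\beta$ for the $L^\beta$ norm of the density of $\lambda_\Pi$, and set it equal to $\infty$ if there is no density.

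\begin{prop}\label{prop:dual}
We have $V=\inf_\Pi\|\lambda_\Pi\|_\beta$. For every $\eps>0$ there are $k$, $\theta>0$, a probability measure $\Pi$ on $\theta$-separated forbidden chains of length at most $k$, and a continuous $\zeta\colon\R^d\to(0,\infty)$, such that $\lambda_\Pi\leq\zeta\,dx$ and $\|\zeta\|_{L^\beta(X)}\leq V+\eps$.
\end{prop}

\begin{proof}
H\"older's inequality gives $V\leq\|\lambda_\Pi\|_\beta$. Let $A_k$ and $V_k$ be defined as $A$ and $V$, using only chains of length at most $k$. These chains form a compact space, and $\cW$ is convex. The minimax theorem \cite{Sion} gives
\[
V_k=\sup_{w\in\cW}\min_\Pi\int w\,d\lambda_\Pi=\min_\Pi\|\lambda_\Pi\|_\beta ,
\]
where $\Pi$ is carried by that space. For $w\in\cW$ and $t>0$, Lemma~\ref{lem:compact} gives
\[
\min\bigl\{A_k(w),\,t\eta_0^2\lfloor(k-2)/T\rfloor\bigr\}\leq A(w+t)\leq(1+t|X|^\alpha)V .
\]
Letting $k\to\infty$ and then $t\to0$ shows that $V_k\to V$.

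Fix a large $k$ and a minimizer $\Pi$. If a chain has $x_i=x_j$ for two indices $i<j$ before its last, replace it by the cycle $(x_i,\dots,x_j)$ at the first such repetition. This can only decrease $\lambda_\Pi$. Now every chain is $\theta$-separated for some $\theta>0$.

By truncation and Lusin's theorem, the density of $\lambda_\Pi$ agrees with a continuous $\zeta_0\geq0$ outside a set $Y$ of arbitrarily small Lebesgue measure, and $\|\zeta_0\|_{L^\beta(X)}\leq V_k+\eps/4$. Discard the chains that have $x_i\in Y$ and $e_i\neq0$ for some $i$. The measure $Y\mapsto\sum_i\Pi(x_i\in Y,\ e_i\neq0)$ is finite and has the same null sets as $\lambda_\Pi$. So the discarded mass is arbitrarily small. Discard also the chains that are not $\theta$-separated, for a small $\theta$. Normalize what remains, multiply $\zeta_0$ by the same factor, and add a small positive constant to obtain $\zeta$.
\end{proof}

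\begin{rem}
The optimal density is unique in the following sense. If $w,w'\in\cW$ both have action at least $V-\eps$, concavity gives $\|(w+w')/2\|_{L^{1/\alpha}}\geq1-\eps/V$. Since $L^{1/\alpha}$ is uniformly convex, all maximizing sequences in \eqref{eq:action} converge in $L^1(X)$ to the same density. It depends on the statistical model only through $\nu$.
\end{rem}

\section{Sharp Probabilistic Bounds}\label{sec:bounds}

Recall that $\delta_n=\PP_n(\sM\text{ is not valid for }g)$. The quantities $A$ and $V$ are computed from the true map $f$.

\begin{thm}\label{thm:main}
Assume {\bf A} and fix a description $\sM$. The following hold almost surely on the event that $\sM$ is valid for $f$.
\begin{enumerate}
\item[(a)] For every strategy, $\limsup_n n^{-\alpha}\log(1/\delta_n)\leq\frac\kappa2V$.
\item[(b)] If the $s_j$ are drawn independently from a continuous positive density $\rho$ on $D$, then $n^{-\alpha}\log(1/\delta_n)\to\frac\kappa2A(\rho^\alpha)$.
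\item[(c)] For the strategy of Section~\ref{sec:construction}, $n^{-\alpha}\log(1/\delta_n)\to\frac\kappa2V$.
\end{enumerate}
\end{thm}

A \emph{procedure} is a strategy together with a stopping time, possibly infinite, at which it announces $\sM$. It has \emph{level $\delta$} if the probability that it announces $\sM$ and $\sM$ is not valid for $f$ is at most $\delta$. Probabilities here include the randomness of $f$.

\begin{cor}\label{cor:main}
Assume {\bf A}, fix $\sM$, and let $N^*(\delta)$ be given by \eqref{eq:Nstar}. The strategy of Section~\ref{sec:construction}, stopped when $\delta_n\leq\delta$, has level $\delta$. Almost surely on the event that $\sM$ is valid, it stops after $(1+o(1))N^*(\delta)$ samples as $\delta\to0$. Conversely, for any procedures of level $\delta$ and any $\eps>0$,
\[
\PP\bigl(\sM\text{ is valid and is announced within }(1-\eps)N^*(\delta)\text{ samples}\bigr)\to0\quad\text{as }\delta\to0 .
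\]
\end{cor}

\begin{rem}
The strategy of Section~\ref{sec:construction} allows an arbitrary initial stage of fixed length. There are countably many cubical descriptions with rational vertices. Hence part (c) also applies when $\sM$ is obtained from pilot data, for example by the method of \cite{BGHKMV}.
\end{rem}

We prove the theorem through two series of lemmas. The first turns a forbidden chain into a true orbit of $g$, with controlled probability and for arbitrary sample locations.

Put $\varrho=\exp(-(\log n)^2)$. For a tuple $x$ of points of $X$, let $B_x$ be the set of maps $g$ with $\|g\|_{1,\sigma}\leq n$ and
\[
|g(x_i)-f(x_i)|+|Dg(x_i)-Df(x_i)|\leq\varrho\quad\text{for all }i.
\]

\begin{lem}\label{lem:small}
For all large $n$ and every strategy there is an event $\cG_n$, of probability at least $1-n^{-2}$, on which the following holds. If $\|f\|_{1,\sigma}\leq n$, then $\PP_n(B_x)\geq\exp(-(\log n)^4)$ for all tuples $x$ of at most $\log n$ points.
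\end{lem}

\begin{proof}
Take a grid in $D$ of mesh about $\varrho^{2/\sigma}$. For each tuple of at most $\log n$ grid points, partition $\{\|g\|_{1,\sigma}\leq n\}$ into classes by rounding the entries of $g$ and $Dg$ at these points to multiples of $\varrho^2$. In total there are at most $\exp(C(\log n)^3)$ classes. For any fixed set $Y$ of maps and $t>0$,
\[
\PP\bigl(f\in Y,\ \PP_n(Y)<t\bigr)=\EE\bigl[\PP_n(Y);\ \PP_n(Y)<t\bigr]\leq t .
\]
Take $t=\exp(-(\log n)^4)$, and let $\cG_n$ be the event that every class containing $f$ has posterior probability at least $t$. A union bound gives $\PP(\cG_n)\geq1-n^{-2}$. Given $x$, consider the class of $f$ for the nearest tuple of grid points. At the points $x_i$, its members and their derivatives differ from $f$ and $Df$ by at most $Cn\varrho^2\leq\varrho$ in total. So this class lies in $B_x$.
\end{proof}

In the next two lemmas $\sM$ is valid for $f$, the numbers $k_0$ and $\theta$ are fixed, and $(x_0,\dots,x_k)$ is a $\theta$-separated forbidden chain with $k\leq k_0$. Constants, and the meaning of ``large $n$'', may depend on $f$, $k_0$ and $\theta$. They do not depend on the chain or on the strategy.

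\begin{lem}\label{lem:realize}
Let $u\in H$ satisfy $E_n(u)\leq n$ and $u(x_i)=e_i$ for $i<k$. For a cycle, assume also that $Du(x_0)=-Df(x_0)$. Then on $\cG_n$, for large $n$,
\[
\log(1/\delta_n)\leq\tfrac12\bigl(E_n(u)^{1/2}+C(\log n)^2\bigr)^2 .
\]
\end{lem}

\begin{proof}
We first move the chain away from all boundaries. Each $x_i$ is required to lie in a certain polyhedron; for the last point of an exit we use the closure of $D\setminus X$. Move $x_i$ toward the center of a convex piece of that polyhedron. We obtain $x_i'$ with $|x_i'-x_i|\leq Cn^{-2/\sigma}$ such that $B(x_i',cn^{-2/\sigma})$ lies in the interior of the polyhedron. For a cycle we keep $x_k'=x_0'$.

Since $\|f+u\|_{1,\sigma}\leq Cn$, we have $|(f+u)(x_i')-x_{i+1}'|\leq C/n$, and for a cycle $|D(f+u)(x_0')|\leq C/n$. Correct these defects by adding affine maps multiplied by smooth cutoffs of radius $\theta/3$. The result $u'$ satisfies $E_n(u'-u)\leq C/n$ and $(f+u')(x_i')=x_{i+1}'$. For a cycle it also satisfies $D(f+u')(x_0')=0$.

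Let $x'=(x_0',\dots,x_{k-1}')$ and $g\in B_{x'}+u'$. Then $\|g\|_{1,\sigma}\leq Cn$ and $|g(x_i')-x_{i+1}'|\leq\varrho$. Hence $|g^i(x_0')-x_i'|\leq(Cn)^k\varrho$ for $i\leq k$. This is smaller than every power of $1/n$. So an exit yields $g(X)\not\subset X$, and a passage yields an orbit segment of $g$ that is a passage.

For a cycle we also have $|Dg(x_0')|\leq\varrho$. Thus for $1\leq i\leq k$, the map $g^i$ sends $B(x_0',\varrho^{1/2})$ to within $(Cn)^{k+1}\varrho^{(1+\sigma)/2}<\varrho^{1/2}$ of $x_i'$. Therefore the forward orbit of $x_0'$ stays in $W$.

In all cases $\delta_n\geq\PP_n(B_{x'}+u')$. Apply \eqref{eq:shift}, Lemma~\ref{lem:small}, and the bound $\Phi(-t)\geq(2\pi)^{-1/2}e^{-(t+1)^2/2}$ for $t\geq0$.
\end{proof}

\begin{lem}\label{lem:bump}
Let $\varphi$ be as in \eqref{eq:phi}, let $t_0,\dots,t_{k-1}$ lie in a fixed compact subset of $(0,\infty)$, and put
\[
\tilde E:=\sum_{i<k}|e_i|^2\Bigl(a\,n^\alpha t_i^{-2\nu}+\tau^{-2}\sum_{j\leq n}\varphi\Bigl(\frac{s_j-x_i}{t_ih}\Bigr)^2\Bigr).
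\]
If $\tilde E\leq Cn^\alpha$, then $\log(1/\delta_n)\leq\frac12\tilde E+o(n^\alpha)$ on $\cG_n$, uniformly.
\end{lem}

\begin{proof}
Let $\varphi_i=\varphi((\cdot-x_i)/(t_ih))$ and $u=\sum e_i\varphi_i$. For large $n$ the supports are disjoint, so $u(x_i)=e_i$. A change of variables gives
\[
n^{-\alpha}\langle\varphi_i,\varphi_l\rangle_H=\frac{(t_it_l)^d}{(2\pi)^d}\int\hat\varphi(t_i\omega)\hat\varphi(t_l\omega)\,e^{i\omega\cdot(x_l-x_i)/h}\,\frac{h^{2m}}{S(\omega/h)}\,d\omega .
\]
The last factor tends to $|\omega|^{2m}/c_0$ and is at most $C(1+|\omega|)^{2m}$. For $i=l$ the limit is $at_i^{-2\nu}$. For $i\neq l$ it is zero by the Riemann--Lebesgue lemma, which holds uniformly on compact subsets of $L^1$. Hence $E_n(u)=\tilde E+o(n^\alpha)$.

For a cycle, renumber so that $|e_0|\geq\eta_0$, and subtract $Df(x_0)(y-x_0)\varphi_0(y)$ from $u(y)$. Since $\varphi$ is even, now $Du(x_0)=-Df(x_0)$. The subtracted term has $H$-norm $O(hn^{\alpha/2})$ and is bounded pointwise by $Ch|u|/\eta_0$. So it changes the energy by $o(n^\alpha)$. Apply Lemma~\ref{lem:realize}.
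\end{proof}

The second series of lemmas bounds $\delta_n$ from above. Call a strategy \emph{regular} if, from some fixed index on, $s_j$ is drawn from a density $\rho_j$ on $D$ that is determined by $\cT_{j-1}$ and satisfies $(\log j)^{-C}\leq\rho_j\leq(\log j)^C$. Put
\[
\bar\rho_n:=\frac1n\sum_{\sqrt n\leq j\leq n}\rho_j,\qquad\theta_n:=(\log n)^{-2},\qquad\eta_n:=(\log n)^{-1},\qquad\cE:=n^{-\alpha}E_n .
\]
The letter $L$ denotes a power of $\log n$ that may change from line to line.

Divide $D$ into dyadic cubes of side comparable to $h^{1+\alpha/2}$, which we call \emph{small cubes}. Let $N_Q$ be the number of the first $n$ samples in $Q$. For a regular strategy, $n\int_Q\bar\rho_n\geq h^{-\nu}/L$. By the Chernoff bound for adapted indicators, the inequality
\begin{equation}\label{eq:count}
N_Q\geq(1-h^{\nu/4})\,n\int_Q\bar\rho_n
\end{equation}
fails with probability at most $\exp(-h^{-\nu/2}/L)$. So almost surely it holds for all small cubes once $n$ is large.

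\begin{lem}\label{lem:sup}
For a regular strategy, almost surely for all large $n$,
\[
\sup_D|u|+h\sup_D|Du|\leq L\,\cE(u)^{1/2}\quad\text{for all }u\in H .
\]
Moreover $\sup_D|\mu_n-f|\leq h^{\nu/2}$ and $\PP_n(\sup_D|g-\mu_n|>h^{\nu/2})\leq n^{-2}$.
\end{lem}

\begin{proof}
On a unit cube $Q$ we have
\[
\sup_Q|Dv|\leq C\Bigl(\sup_Q|v|+\bigl\||\omega|^m\hat v\bigr\|_{L^2}\Bigr).
\]
Indeed, since $m>1+d/2$, the last norm controls the $C^1$ norm of the part of $v$ with frequencies $|\omega|>1$. It also controls the derivatives of order $\lceil m\rceil$ of the remaining part. So on $Q$ the function $v$ is a polynomial of bounded degree plus a term controlled in $C^1$, and all norms on such polynomials are equivalent. Scaling to cubes of side $h$ gives
\[
h\sup_D|Du|\leq C\bigl(\sup_D|u|+\cE(u)^{1/2}\bigr).
\]
Fix a small $t>0$. By \eqref{eq:count}, each dyadic cube of side comparable to $th$ contains at least $n^\alpha/L$ samples. At one of them $|u|\leq L\cE(u)^{1/2}$. Therefore $\sup_D|u|\leq L\cE(u)^{1/2}+Cth\sup_D|Du|$. For $t$ small enough, the two inequalities give the first claim.

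Consequently each component of $g(x)$ has posterior variance at most $Lh^{2\nu}$, and each component of $g(x)-g(y)$ has posterior variance at most $Lh^{2\nu-2}|x-y|^2$. Dudley's entropy bound shows that the posterior expectation of $\sup_D|g-\mu_n|$ is at most $Lh^\nu$. Then \eqref{eq:borell} gives the last claim. All of this uses only \eqref{eq:count}, an event determined by $\cT_n$. Since $f$ has conditional law $\PP_n$, the Borel--Cantelli lemma gives the bound on $\mu_n-f$.
\end{proof}

The next lemma says that displacements at separated points must be paid for separately, with the sharp constant.

\begin{lem}\label{lem:add}
For a regular strategy, almost surely, the following holds uniformly as $n\to\infty$. If $y_0,\dots,y_{k-1}\in X$ are at mutual distances at least $\theta_n$, and $\rho^{(i)}$ is the essential infimum of $\bar\rho_n$ on $B(y_i,\theta_n)$, then
\[
\kappa\sum_i(\rho^{(i)})^\alpha|u(y_i)|^2\leq(1+o(1))\,\cE(u)\quad\text{for all }u\in H .
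\]
\end{lem}

\begin{proof}
It suffices to treat scalar $u$. Note that $k\leq L$ and $1/L\leq\rho^{(i)}\leq L$. Fix $\psi$ as in \eqref{eq:psi}. Put $r_i=h(\rho^{(i)})^{-1/(2m)}$ and $\psi_i=r_i^{-d}\psi((\cdot-y_i)/r_i)$. For real numbers $b_i$ put $\Sigma=\sum b_i^2(\rho^{(i)})^{-\alpha}$, and write
\[
\sum_ib_iu(y_i)=J_1+J_2,\qquad J_1=\sum_ib_i\Bigl(u(y_i)-\int\psi_iu\Bigr),\quad J_2=\sum_ib_i\int\psi_iu .
\]

The prior controls $J_1$. By the Cauchy--Schwarz inequality,
\[
J_1^2\leq\|u\|_H^2\,\frac1{(2\pi)^d}\int S(\omega)\Bigl|\sum_lb_le^{i\omega\cdot y_l}\bigl(1-\hat\psi(r_l\omega)\bigr)\Bigr|^2d\omega .
\]
The integrand vanishes for $|\omega|\leq1/(Lh)$. So we may replace $S$ by $c_0|\omega|^{-2m}$ at the cost of a factor $1+o(1)$. The diagonal terms then sum to $I_1\sum b_i^2r_i^{2\nu}=n^{-\alpha}I_1\Sigma$. The amplitude $|\omega|^{-2m}(1-\hat\psi(r_i\omega))(1-\hat\psi(r_l\omega))$ has gradient at most $C|\omega|^{-2m-1}$. One integration by parts therefore bounds each off-diagonal term by $|b_ib_l|Lh^{2\nu+1}$. Hence
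\[
J_1^2\leq(1+o(1))\,I_1\Sigma\cdot n^{-\alpha}\|u\|_H^2 .
\]

The data control $J_2$. Restrict the integral of $\psi_iu$ to the small cubes contained in $B(y_i,\theta_n/2)$. These families of cubes are disjoint for different $i$. Since $\psi$ is a Schwartz function and $\sup_{\R^d}|u|\leq Ch^{-\nu}\cE(u)^{1/2}$, the error is at most $h\cE(u)^{1/2}$. On each such cube $Q$, replace $u$ by the average $\bar u_Q$ of its values at the samples in $Q$. By Lemma~\ref{lem:sup} the error is at most $Lh^{\alpha/2}\cE(u)^{1/2}$. Together these changes alter $J_2$ by $o(1)(\Sigma\,\cE(u))^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:count}, the square of what remains is at most
\[
\Bigl(\sum_i\frac{b_i^2\|\psi_i\|_{L^2}^2}{\rho^{(i)}}\Bigr)\Bigl(\sum_i\sum_Q\rho^{(i)}|Q|\,\bar u_Q^2\Bigr)
\leq h^{-d}\|\psi\|_{L^2}^2\Sigma\cdot\frac{1+o(1)}n\sum_ju(s_j)^2 .
\]
The right side equals $(1+o(1))I_2\Sigma\cdot n^{-\alpha}\tau^{-2}\sum_ju(s_j)^2$.

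Adding the two estimates and using the Cauchy--Schwarz inequality once more gives
\[
\Bigl(\sum_ib_iu(y_i)\Bigr)^2\leq(1+o(1))(I_1+I_2)\,\Sigma\,\cE(u).
\]
Take $b_i=(\rho^{(i)})^\alpha u(y_i)$ and let $I_1+I_2$ approach $1/\kappa$.
\end{proof}

\begin{lem}\label{lem:upper}
For a regular strategy, almost surely on the event that $\sM$ is valid for $f$,
\[
\liminf_nn^{-\alpha}\log(1/\delta_n)\geq\frac\kappa2\liminf_nA^{2\theta_n,\eta_n}(\bar\rho_n^{\,\alpha}).
\]
\end{lem}

\begin{proof}
Let $0<R<\liminf_nA^{2\theta_n,\eta_n}(\bar\rho_n^{\,\alpha})$. By \eqref{eq:borell} and Lemma~\ref{lem:sup}, outside a set of $\PP_n$-probability at most $\exp(-\kappa Rn^\alpha/2)$ we can write
\[
g=f+z+u,\qquad\sup_D|z|\leq2h^{\nu/2},\qquad\cE(u)\leq\kappa R .
\]
We show that for large $n$ the description is valid for every such $g$.

Suppose not, and put $g_t=f+t(g-f)$. By Lemma~\ref{lem:compact} there is a first $t\in(0,1]$ at which $g_t$ does not respect $\sM$. This is so even if $g$ fails only by having a wrong index. By continuity $g_t(X)\subset X$. Apply Lemma~\ref{lem:separate} to $g_t$ with $\theta=\theta_n$. The errors of the resulting chain satisfy
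\[
|e_i|=|g_t(y_i)-f(x_i)|\leq|u(y_i)|+2h^{\nu/2}+\Lip(f|_D)\theta_n\leq|u(y_i)|+\eta_n .
\]
Since $B(y_i,\theta_n)\subset B(x_i,2\theta_n)$, Lemma~\ref{lem:add} gives
\[
A^{2\theta_n,\eta_n}(\bar\rho_n^{\,\alpha})\leq\sum_i(\rho^{(i)})^\alpha|u(y_i)|^2\leq(1+o(1))R .
\]
For large $n$ this contradicts the choice of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps>0$ and $\varphi$ as in \eqref{eq:phi} with $a+b\leq\kappa+\eps$.

(a) Take $\Pi$ and $\zeta$ from Proposition~\ref{prop:dual}. Put $Z=\|\zeta\|_{L^\beta(X)}$ and $t(x)=(Z/\zeta(x))^{1/d}$. Since $1+2\nu/d=\beta$,
\[
\zeta t^d=Z\qquad\text{and}\qquad\int_X\zeta\,t^{-2\nu}=Z .
\]
Use the scales $t_i=t(x_i)$ in Lemma~\ref{lem:bump} and average over $\Pi$. This gives
\[
\EE_\Pi\tilde E\leq a\,n^\alpha Z+\tau^{-2}\sum_{j\leq n}\int_X\zeta(x)\,\varphi\Bigl(\frac{s_j-x}{t(x)h}\Bigr)^2dx .
\]
The function $\zeta$ is uniformly continuous near $X$. So each integral is at most $h^d(Z\int\varphi^2+o(1))$, wherever $s_j$ lies. Hence $\EE_\Pi\tilde E\leq((a+b)Z+o(1))n^\alpha$ for every placement of the samples, and some chain has $\tilde E$ no larger than this. By Lemma~\ref{lem:bump}, on $\cG_n$,
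\begin{equation}\label{eq:uniform}
n^{-\alpha}\log(1/\delta_n)\leq\tfrac12(\kappa+\eps)(V+\eps)+o(1),
\end{equation}
where the $o(1)$ depends on $f$ and $\eps$ but not on the strategy. Almost surely $\cG_n$ occurs for all large $n$.

(b) The strategy is regular and $\bar\rho_n=(1-o(1))\rho$. Lemmas~\ref{lem:upper} and \ref{lem:robust} give the lower bound on the limit. For the upper bound, choose a forbidden chain with $\sum\rho(x_i)^\alpha|e_i|^2\leq A(\rho^\alpha)+\eps$. As in the proof of Proposition~\ref{prop:dual}, we may assume that it is separated. Take $t_i=\rho(x_i)^{-1/(2m)}$. The sample locations are independent of $f$, so Bernstein's inequality and the Borel--Cantelli lemma give
\[
n^{-\alpha}\tilde E\to\sum_i|e_i|^2\bigl(at_i^{-2\nu}+b\rho(x_i)t_i^d\bigr)=(a+b)\sum_i\rho(x_i)^\alpha|e_i|^2 .
\]
Apply Lemma~\ref{lem:bump} and let $\eps\to0$.

Part (c) is proved in Section~\ref{sec:construction}.
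\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $N$ be the first $n$ with $\delta_n\leq\delta$. The probability of a false announcement is $\sum_n\EE[\delta_n;N=n]\leq\delta$. The posterior is equivalent to the prior, so every $\delta_n$ is positive and $N\to\infty$ as $\delta\to0$. Theorem~\ref{thm:main}(c) now gives $N/N^*(\delta)\to1$.

For the converse, fix $v>0$ and $t\in(0,1)$, and put
\[
n=\Bigl\lfloor\bigl(2(1-t)\log(1/\delta)/(\kappa v)\bigr)^{1/\alpha}\Bigr\rfloor .
\]
If the procedure stops earlier, let it continue sampling arbitrarily until time $n$. Let $F$ be the event that it has announced $\sM$ by time $n$. Then $\EE[\delta_n;F]\leq\delta$. The bound \eqref{eq:uniform} is uniform over strategies. So outside an event of probability $o(1)$, validity of $\sM$ and $V\leq v$ imply $\delta_n\geq\delta^{1-t/2}$. By Markov's inequality,
\[
\PP(F,\ \sM\text{ valid},\ V\leq v)\leq\delta^{t/2}+o(1).
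\]
If $t$ is small in terms of $\eps$ and $(1-t)v\leq V\leq v$, then $n\geq(1-\eps)N^*(\delta)$ for small $\delta$. Finitely many intervals $[(1-t)v,v]$ contain $V$ except with arbitrarily small probability. This completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

Up to the common factor $(2\log(1/\delta)/\kappa)^{1/\alpha}$, optimal sampling costs $V^{-1/\alpha}$ and uniform sampling costs $|D|A(1)^{-1/\alpha}$. We now estimate these constants in two situations.

\paragraph{Hyperbolic Morse Sets}
Let $f$ be Lipschitz on $D$ with $f(X)\subset\Int X$. Let $\{\Lambda_p\}_{p\in\sP}$ be a Morse decomposition of $\Inv(X,f)$ into nonempty sets, and put $\Lambda=\bigcup\Lambda_p$. Write $Y^t$ for the closed $t$-neighborhood of a set $Y$. We make the following assumption.

\begin{description}
\item[H.] There are $K\geq1$ and $t_0>0$ such that, for all $p$ and $t>0$, every bi-infinite sequence in $\Lambda_p^{t_0}$ with errors at most $t$ lies in $\Lambda_p^{Kt}$.
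\end{description}

By the Lipschitz shadowing lemma \cite{Pilyugin} and local maximality, {\bf H} holds when $f$ is a $C^1$ embedding and the $\Lambda_p$ are hyperbolic.

\begin{thm}\label{thm:dim}
Assume {\bf H}, and suppose that $\Lambda$ has box dimension $d_\Lambda<d$. There is $c_1>0$ such that, for all small $\eps$, some description valid for $f$ satisfies $\Lambda_p^{c_1\eps}\subset U_p\subset\Lambda_p^\eps$ for all $p$. With infima over all such descriptions, as $\eps\to0$,
\[
\inf V^{-1/\alpha}=\eps^{-\max\{0,\ 2+d/\nu-(d-d_\Lambda)\}+o(1)},\qquad\inf A(1)^{-1/\alpha}\asymp\eps^{-2-d/\nu}.
\]
\end{thm}

\begin{proof}
Note that $2/\alpha=2+d/\nu$ and $|\Lambda^t|=t^{d-d_\Lambda+o(1)}$. Decrease $t_0$ so that the sets $\Lambda_p^{2t_0}$ are disjoint and lie in $\Int X$. We use the standard description of Morse decompositions by chains \cite{Conley,KMV0}. For some $t_1<\dist(f(X),\partial X)$, sequences in $X$ with errors at most $t_1$ have three properties. They lead from $\Lambda_p$ to $\Lambda_q$ only if $q\leq p$. Those from $\Lambda_p$ to itself stay in $\Lambda_p^{t_0}$. Each periodic one lies in some $\Lambda_p^{t_0}$.

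\emph{Upper bounds.} Put $r(x)=c(\dist(x,\Lambda)+\eps)$, where $c\leq1/(4K)$ is so small that $r\leq t_1$ on $X$ for $\eps\leq1$. Put $c_1=c/(1+\Lip f)$. Call a sequence in $X$ an $r$-chain if $|e_i|\leq r(x_i)$ for all $i$. Let $R_p$ be the set of points on $r$-chains from $\Lambda_p$ to $\Lambda_p$.

Extend such a chain in both directions by orbits in $\Lambda_p$. By {\bf H}, its largest distance $\Delta$ from $\Lambda_p$ satisfies $\Delta\leq(\Delta+\eps)/4$. So $R_p\subset\Lambda_p^{\eps/3}$. On the other hand, suppose that $|x-y|\leq c_1\eps$ with $y=f(y')$ and $y'\in\Lambda_p$. Then $(y',x,f(y))$ is an $r$-chain, so $\Lambda_p^{c_1\eps}\subset R_p$. Choose polyhedra $U_p$ with $R_p\subset\Int U_p$ and $U_p\subset R_p^{c_1\eps/2}$.

We claim that no forbidden chain has $|e_i|\leq c_1r(x_i)$ for all $i$. For exits this follows from the choice of $t_1$. For a cycle, {\bf H} gives $\Delta\leq c_1(\Delta+\eps)/4$, so the cycle lies in some $R_p$ and not in $W$. For a passage, move the two endpoints by at most $c_1\eps/2$ into the closures of $R_p$ and $R_q$. Errors grow by at most $c\eps/2$. Since $c_1<1/4$ and $r\leq2c\eps$ on $U_p$, the inequalities defining an $r$-chain hold strictly, and we may move the endpoints into $R_p$ and $R_q$ themselves. We obtain an $r$-chain from $\Lambda_p$ to $\Lambda_q$ through the intermediate points. So $q\leq p$, which for a passage means $q=p$ and $k\geq2$. But then $x_1\in R_p\cap W=\emptyset$. This proves the claim.

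Every forward orbit approaches $\Lambda$, so $f$ respects this description. We label its nodes with the indices of the $\Lambda_p$. The claim gives $A(1)\geq(c_1c\eps)^2$ and $A((c_1r)^{-2})\geq1$. Therefore
\[
V^{-1/\alpha}\leq C\int_X(\dist(x,\Lambda)+\eps)^{-2/\alpha}dx .
\]
Summing over dyadic values of the distance gives the stated exponent.

\emph{Lower bounds.} Take any description as in the statement. The passage $(y',x,f(y))$, with $x\in\partial U_p$ and $y=f(y')$ a nearest point of $\Lambda_p$, shows that $A(1)\leq C\eps^2$.

Fix a small $t>0$. Put $\eps'=\eps^{1-t}$ and $Y=\Lambda^{\eps'}\setminus\Lambda^\eps\subset W$. Then $|Y|=(\eps')^{d-d_\Lambda+o(1)}$. Choose $x_1$ uniformly in $Y$, and select measurably a nearest point $y=f(y')$ of $\Lambda$ with $y'\in\Lambda$. Choose $x_0$ uniformly in $B(y',c_1\eps)$. Then $(x_0,x_1,f(y))$ is a passage with errors at most $C\eps'$. Since $|x_1-f(x_0)|\leq C\eps'$, both $x_0$ and $x_1$ have densities at most $M=C(\eps'/\eps)^d/|Y|$. A probability density bounded by $M$ has $L^\beta$ norm at most $M^\alpha$. So Proposition~\ref{prop:dual} gives $V\leq C(\eps')^2M^\alpha$. Let $t\to0$ and combine this with $V\leq(\diam X)^2|X|^{-\alpha}$.
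\end{proof}

Thus optimal sampling saves a factor of about $\eps^{-\min\{d-d_\Lambda,\,2+d/\nu\}}$ over uniform sampling. The order of limits matters here: first $\delta\to0$, and then $\eps\to0$.

\paragraph{Long Connecting Orbits}
Consider a subdivision of $X$ in which the $U_p$ are unions of cells. Let $\cF$ be a multivalued map on its top cells with no walk from $U_p$ to $U_q$ when $q\not\leq p$. As in \cite{BGHKMV}, put $G=\bigcup_\xi|\xi|\times|\cF(\xi)|$. We call such a set an \emph{enclosure} for $\sM$.

\begin{prop}\label{prop:tube}
Assume {\bf A} with $d=1$. For every $M>0$ there are an interval $X$, a description $\sM$, and a nonempty open set $\mathcal O\subset C(X)$ of maps for which $\sM$ is valid, with the following property. For every strategy, almost surely on $\{f\in\mathcal O\}$, every fixed enclosure $G$ for $\sM$ satisfies
\[
\limsup_n\,n^{-\alpha}\log\frac1{\PP_n(\operatorname{graph}(g|_X)\not\subset G)}\leq\frac1M\cdot\frac\kappa2V .
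\]
\end{prop}

\begin{proof}
Take a large integer $k$ and then a small $v>0$. Let $X=[0,k+5]$ and $f_0(x)=\max\{x-1,1\}$. Let
\[
U_0=[\tfrac12,\tfrac32],\qquad U_1=[k+3+v,\,k+\tfrac{13}4],\qquad U_2=[\tfrac{11}4,3],
\]
where $0<1$ and $0<2$ in $\sP$, and the nodes $1$ and $2$ are incomparable. The set $f_0^k(U_1)$ misses $U_2$ by $v$. The map $f_0$ respects this description, and we use its indices.

Put $w(x)=k^2+k(v+\dist(x,\Z))^{-2}$. For $f_0$, a chain with an error of size at least $1/(10k)$ has action at least $1/100$. Any other sequence decreases by about $1$ at each step until it enters $\Int U_0$. If forbidden, it is therefore a passage of length $k$ from $U_1$ to $U_2$. Its offsets $z_i=x_i-(k+3-i)$ satisfy $|z_i|<1/2$, $z_0\geq v$, $z_k\leq0$ and $e_i=z_{i+1}-z_i$.

Put $r_i=|e_i|/(v+|z_i|)$. Then $v+(z_{i+1})_+\geq(1-r_i)(v+(z_i)_+)$. The quantity $v+(z_i)_+$ falls by at least half along the chain, so $\sum r_i\geq1/2$. The action is thus at least $k\sum r_i^2\geq1/4$.

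By Lemma~\ref{lem:robust}, $A(w)\geq1/200$ for all $f$ in a neighborhood $\mathcal O$ of $f_0$. We take $\mathcal O$ of radius less than $v/k$, and so small that $\sM$ is valid on it. For small $v$ we have $\|w\|_{L^{1/\alpha}}\leq Ck^{1+\alpha}v^{\alpha-2}$. Hence
\[
V\geq c\,k^{-1-\alpha}v^{2-\alpha}\quad\text{on }\mathcal O,
\]
with $c$ independent of $k$ and $v$.

Now let $G$ be an enclosure. For $s\in(0,v)$ consider the passage with offsets $z_i=s+v(1-3i/k)$. Its errors for $f$ are less than $4v/k$. For all but finitely many $s$ it avoids the vertices of the subdivision, and so it has a step $(x_i,x_{i+1})\notin G$. Consequently there is a set $Y$ of measure $v/2$ with the following property. Each $y\in Y$ has a target $y'$ with $|y'-f(y)|<4v/k$, and the distance from $(y,y')$ to $G$ is bounded below.

Put $u=(y'-f(y))\varphi((\cdot-y)/(th))$ with $t=|Y|^{1/(2m)}$. Average over $y\in Y$ as in the proof of Theorem~\ref{thm:main}(a). This yields a point $y$ with
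\[
E_n(u)\leq(4v/k)^2\bigl((a+b)|Y|^{-\alpha}+o(1)\bigr)n^\alpha .
\]
For large $n$, no map in $B_y+u$ has its graph in $G$. By \eqref{eq:shift} and Lemma~\ref{lem:small}, the limit superior in the statement is at most $Ck^{-2}v^{2-\alpha}\leq C'k^{\alpha-1}V$. Since $\alpha<1$, it suffices to take $k$ large.
\end{proof}

\section{Construction of the Optimal Strategy}\label{sec:construction}

We now make {\bf Steps 1--3} precise. A fixed, sufficiently large number of initial samples may be chosen arbitrarily. To choose a later sample $s_j$, divide $D$ into closed dyadic cubes of side $\ell_j\in(1/(2\log j),1/\log j]$. Write $c_Q$ for the center of a cube $Q$.

\smallskip\noindent\emph{Step 1.} Compute $\mu_{j-1}(c_Q)$ for each $Q$.

\smallskip\noindent\emph{Step 2.} Put
\[
\Delta(Q,Q'):=\bigl(|c_{Q'}-\mu_{j-1}(c_Q)|-\ell_j^{1/2}\bigr)_+ .
\]
The pairs with $\Delta=0$ form a combinatorial multivalued map, and $\Delta$ prices the edges that it omits. Call $(Q_0,\dots,Q_k)$ a \emph{forbidden walk} if $x_i\in Q_i$ for some forbidden chain, with $Q_0=Q_k$ in the case of a cycle. Let $\rho$ be a probability density that is constant on each cube. Let $\rho_*(Q)$ be its minimum over $Q$ and the cubes touching $Q$, and put
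\[
F_j(\rho):=\min_{\text{forbidden walks}}\ \sum_{i<k}\rho_*(Q_i)^\alpha\,\Delta(Q_i,Q_{i+1})^2 .
\]

\smallskip\noindent\emph{Step 3.} Let $\rho_j^\circ$ be the maximizer of $F_j$ with least $L^2$ norm. Draw $s_j$ from
\[
\rho_j:=(1-\ell_j)\rho_j^\circ+\ell_j/|D| .
\]

Whether a walk is forbidden depends only on which of the sets $X$, $\partial X$, $W$ and $U_p$ its cubes meet, and on whether it is closed. So $F_j$ is evaluated by shortest path computations. It is a minimum of concave functions of $\rho$. Step 3 is therefore a convex program in $O((\log j)^d)$ variables.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The strategy is regular, since $\ell_j/|D|\leq\rho_j\leq\ell_j^{-d}$. By Lemma~\ref{lem:sup} and the Lipschitz continuity of $f$, almost surely for all large $j$,
\begin{equation}\label{eq:compare}
\bigl(|x'-f(x)|-2\ell_j^{1/2}\bigr)_+\leq\Delta(Q,Q')\leq\bigl(|x'-f(x)|-\tfrac12\ell_j^{1/2}\bigr)_+
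\quad\text{for }x\in Q,\ x'\in Q' .
\end{equation}

Fix $\eps>0$. Extend a nearly optimal density in \eqref{eq:action} continuously to $D$ with little mass outside $X$, add a small constant, and normalize. This gives a continuous positive density $\rho$ on $D$ with $A(\rho^\alpha)>V-\eps$. Its averages over the cubes compete in Step 3. So the left inequality in \eqref{eq:compare} gives
\[
F_j(\rho_j^\circ)\geq A^{C\ell_j,\,2\ell_j^{1/2}}(\rho^\alpha).
\]
By Lemma~\ref{lem:robust}, $\liminf_jF_j(\rho_j^\circ)\geq V$.

Now let $n$ be large and $\sqrt n\leq j\leq n$. Then $2\theta_n<\ell_j$, so for $x\in Q\cap X$ the ball $B(x,2\theta_n)$ is covered by $Q$ and the cubes touching it. Also $\eta_n\leq\frac12\ell_j^{1/2}$. The right inequality in \eqref{eq:compare} gives
\[
A^{2\theta_n,\eta_n}(\rho_j^\alpha)\geq(1-\ell_j)^\alpha F_j(\rho_j^\circ).
\]
The functional $\rho\mapsto A^{2\theta_n,\eta_n}(\rho^\alpha)$ is concave and homogeneous of degree $\alpha$. Moreover $\bar\rho_n$ is $1-o(1)$ times the average of these $\rho_j$. Hence $\liminf_nA^{2\theta_n,\eta_n}(\bar\rho_n^{\,\alpha})\geq V$. Lemma~\ref{lem:upper} and part (a) complete the proof.
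\end{proof}

\section{Concluding Remarks}

Under assumption {\bf A}, the confidence in a Conley--Morse graph is governed by the cheapest pseudo-orbit that contradicts it. Optimal sampling maximizes this cost, and the Conley indices are confirmed by the same data. Theorem~\ref{thm:main} needs neither hyperbolicity nor transversality.

The results have limits. They concern a fixed description as $\delta\to0$, and they do not say how small $\delta$ must be before the asymptotics apply. The confidence is Bayesian, with known hyperparameters. Noise-free data and the squared exponential kernel, both used in the numerical examples of \cite{BGHKMV}, are not covered. Without noise, scaling suggests that $\alpha$ should be replaced by $2\nu/d$. When this exceeds one, the concavity used in Sections~\ref{sec:conley} and \ref{sec:construction} is lost, and we do not know the optimal design.

\end{document}
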